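\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Proof of the Generalization Bound for\\
Distributionally Robust Multimodal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalization upper bound of Yang and Ma for the worst-case risk
over a $\chi^2$ ball. Existing approaches to such bounds use concentration
theorems for nonlinear functions of the sample, along with bias estimates or
union bounds. We give a short proof that needs only Hoeffding's lemma and the
inequalities of Jensen, Cauchy--Schwarz and Markov. We first bound the error
deterministically by an average over the level sets of the loss. We then treat
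each level set as a coin-tossing problem. This gives the stated constants and
confidence level for every radius and sample size, with no $C/N$ remainder. The
proof covers both the worst-case risk and the mean-plus-standard-deviation
formula that the original argument substitutes for it.
\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) scores a predictor by its largest
expected loss over a set of shifted distributions. In practice this score is
computed from a sample, so its sampling error must be controlled. The main
theorem of \citet[Theorem~1]{YM} does this for multimodal predictors and a
$\chi^2$ ball of radius $\B$. For a loss in $[0,M_\ell]$ and $N$ observations,
it states that with probability at least $1-2e^{-t}$ the error is at most
\begin{equation}\label{eq:YM}
\sqrt{\B}\,\sqrt{\frac{2t}{N}}\,M_\ell+\sqrt{\frac{t}{2N}}\,M_\ell
+\sqrt{\B}\,\frac{C}{N},
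\end{equation}
where $C$ is an absolute constant.

The argument in \cite{YM} replaces the risk by a mean plus a standard deviation,
invokes a concentration theorem for Lipschitz functions \cite{BLM}, and expands
the bias in a Taylor series. For that closed form, the shortest rigorous route
we know combines Hoeffding's inequality with \citet[Theorem~10]{MP}, which rests
on a concentration theorem for self-bounding functions. It gives \eqref{eq:YM}
with $C=M_\ell/2$ and confidence $1-4e^{-t}$. For the worst-case risk itself,
\citet{DN21} obtain the rate $N^{-1/2}$ up to logarithms, with a constant that
diverges as $\B\to0$, and \citet{LCDS} bound the bias by a multiple of
$M_\ell\sqrt{(1+\B)\log N/N}$. \citet{ARW} avoid the divergence for the $0$--$1$
loss, whose risk depends on a single probability. Another line of work controls
a risk through a distance between distribution functions \cite{PB,Kania}. With
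the unweighted distances used there, the general bound
\cite[Theorem~C]{Kania} has order $N^{-1/4}$ for a $\chi^2$ ball.

Our contribution is an elementary and self-contained proof of \eqref{eq:YM} with
$C=0$. Its key step, Lemma~\ref{lem:sd}, bounds a difference of standard
deviations by a \emph{weighted} distance between distribution functions. We have
not seen this inequality elsewhere. Its weight is the one that symmetrization
produces, so all that remains to estimate is a sum of coin tosses. The other two
lemmas use known ideas, which we credit where they are stated and prove in full.

Section~\ref{sec:setup} fixes the setting and explains why we take a different
route. Section~\ref{sec:main} states the three lemmas and the theorem.
Section~\ref{sec:example} works through a Bernoulli loss, and
Section~\ref{sec:conclusion} concludes. The whole proof is in
Appendix~\ref{app:proofs}.

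\section{A Framework for the Generalization Bound}\label{sec:setup}

\subsection{Problem Setup and Formulation}

In \cite{YM}, an input $X$ with $K$ modalities is encoded as
$Z=g(X)\in\mathbb{R}^K$, and a fixed predictor $f\circ g$ incurs the loss
$\ell(f\circ g(X),Y)\in[0,M_\ell]$. A shared-copula assumption motivates the
radius $\B=\sum_k\rho_k+2\sum_{i<j}|\gamma_{ij}|\sqrt{\rho_i\rho_j}$. We allow
any $\B\ge0$ and do not need that assumption.

Let $P$ be a probability measure on a space $\Omega$, let $\hat P$ be the
empirical measure of $N$ independent draws from $P$, and let
$h:\Omega\to[0,M_\ell]$ be measurable. Write $\sigma_P$ for the standard
deviation under $P$, so that $D_{\chi^2}(Q\,\|\,P)=\sigma_P(dQ/dP)^2$. The
\emph{worst-case risk} and the \emph{closed form} are
\[
r(h,P)=\sup_{Q\ll P:\ D_{\chi^2}(Q\|P)\le\B}\E_Q h,
\qquad
\bar r(h,P)=\E_P h+\sqrt{\B}\,\sigma_P(h).
\]
The proof in \cite{YM} works with the observed losses. This is the case in which
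$\Omega$ is the space of pairs $(X,Y)$ and $h=\ell(f\circ g(X),Y)$. To shift only
the covariates, with $P_{Y|X}$ fixed, take $P=P_X$ and $h(x)=\E[\ell\mid X=x]$.
Constraining only the law of $Z$ amounts to a third choice of $h$, given in
Appendix~\ref{app:readings}.

\subsection{Why a Different Route?}

One might hope to shorten the original argument step by step, but three of its
steps do not hold as written. The identity $r=\bar r$ in \cite[Lemma~2]{YM}
omits the constraint that a density is nonnegative; see
\cite[Section~2.1]{DN19} for when it is valid. The bias is not uniformly
$O(1/N)$, contrary to \cite[Lemma~4]{YM}. Section~\ref{sec:example} gives a
counterexample to each. Finally, the union bound joins two failure events of
probability up to $2e^{-t}$ each, and so yields only $4e^{-t}$. The theorem is
true nevertheless. We prove it by comparing $\hat P$ directly with $P$ and
applying Markov's inequality once.

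\section{Worst-Case Risk Through Level Sets}\label{sec:main}

In this section we reduce the risk to means and standard deviations, and then
reduce these to the probabilities of the events $\{h>u\}$. In the lemmas $h$
takes values in $[0,1]$, and $h\vee a=\max(h,a)$. The first lemma shows that the
closed form becomes exact after clipping. On finite spaces it goes back to
\citet{Iyengar}.

\begin{lemma}[Clipping]\label{lem:clip}
$r(h,P)=\min_{a\le1}\bar r(h\vee a,P)$.
\end{lemma}

\noindent
For $p,q\in[0,1]$ define, with the convention $0/0=0$,
\[
\Delta(p,q)=\frac{(p-q)^2}{p+q-2pq}.
\]
This is a variant of Le Cam's triangular discrimination. The denominator is the
probability that independent coins with biases $p$ and $q$ disagree. In
particular, $\Delta(p,q)=\Delta(q,p)=\Delta(1-p,1-q)$.

\begin{lemma}[Comparison of standard deviations]\label{lem:sd}
For any probability measures $P$ and $Q$ on $\Omega$,
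\[
\big(\sigma_P(h)-\sigma_Q(h)\big)^2
\le\int_0^1\Delta\big(P(h>u),\,Q(h>u)\big)\,du .
\]
\end{lemma}

\noindent
For $\lambda>0$ let
$\Phi(v)=\cosh(\lambda\sqrt v)=\sum_{k\ge0}\lambda^{2k}v^k/(2k)!$. The series
shows that $\Phi$ is increasing and convex on $[0,\infty)$. The next lemma uses
the second-sample normalization of \citet{Panchenko} and the random-sign argument
of \citet{Efron}. The use of $\cosh$ to bound a norm is familiar from
\citet{Pinelis}.

\begin{lemma}[Coin tossing]\label{lem:coin}
If $\hat p$ is the mean of $N$ independent Bernoulli$(p)$ variables, then
\[
\E\,\Phi\big(4N(\hat p-p)^2\big)\le e^{\lambda^2/2}
\qquad\text{and}\qquad
\E\,\Phi\big(N\Delta(\hat p,p)\big)\le e^{\lambda^2/2}.
\]
\end{lemma}

\noindent
Averaging Lemma~\ref{lem:coin} over the level sets gives the result.

\begin{theorem}[Generalization upper bound]\label{thm:main}
Let $h$ take values in $[0,M_\ell]$, and let $\B\ge0$, $N\ge1$ and $t>0$. With
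probability at least $1-2e^{-t}$, both $|r(h,\hat P)-r(h,P)|$ and
$|\bar r(h,\hat P)-\bar r(h,P)|$ are at most
\[
\sqrt{\B}\,\sqrt{\frac{2t}{N}}\,M_\ell+\sqrt{\frac{t}{2N}}\,M_\ell .
\]
\end{theorem}

\noindent
Thus \eqref{eq:YM} holds for every $C\ge0$, and the guarantee contains no unknown
constant. It applies whether a user solves the worst-case problem or reports the
closed form. At $\B=0$ it is exactly Hoeffding's two-sided inequality.

\section{A Bernoulli Example}\label{sec:example}

Let $h$ be Bernoulli$(p)$ under $P$. For $p=1/2$ and $\B=4$ we have
$\bar r(h,P)=3/2$, whereas $r(h,P)\le1$. A bound for the closed form alone would
therefore not prove the theorem.

Next fix $\B>0$, and take $N\ge1+\B$ and $p=1/N$. The density
$1+\sqrt{\B}\,(h-p)/\sigma_P(h)$ is nonnegative, so $r(h,P)=\bar r(h,P)$. With
$\hat p=\hat P(h=1)$, Cauchy--Schwarz gives
$\E\,\sigma_{\hat P}(h)\le\E\sqrt{\hat p}\le\sqrt{p\Pr(\hat p>0)}\le\sqrt{3p/4}$.
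Hence
\[
r(h,P)-\E\,r(h,\hat P)\;\ge\;\bar r(h,P)-\E\,\bar r(h,\hat P)
\;\ge\;\sqrt{\B/N}\,\Big(\sqrt{1-1/N}-\sqrt{3/4}\Big).
\]
The bias can thus have order $N^{-1/2}$, as in the Bernoulli lower bounds of
\cite{LCDS}, and it cannot be charged to the term $C/N$.

\section{Conclusion}\label{sec:conclusion}

The generalization bound of Yang and Ma follows from a deterministic comparison
of distribution functions and an estimate for coin tosses. It holds for the true
worst-case risk, at the stated confidence level and with no remainder. We do not
claim that the coefficient of $\sqrt{\B}$ is optimal, and we leave its best value
open.

\appendix

\section{Qualitative Advantages of the Level-Set Proof}

Three parts of the earlier arguments are no longer needed.

\begin{enumerate}
\item \textbf{Nonlinear concentration.} The Lipschitz and self-bounding
inequalities used in \cite{YM} and \cite{MP} are substantial theorems, usually
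proved by the entropy method. Here the only exponential moments we estimate
directly are those of sums of independent two-valued variables.

\item \textbf{A bias estimate.} The expected empirical risk never appears in the
proof. We need no Taylor expansion, no higher moments and no lower bound on the
variance.

\item \textbf{Union bounds.} One random quantity dominates the error at every
clipping level. The mean and the standard deviation are then combined by
convexity, which preserves the failure probability $2e^{-t}$.
\end{enumerate}

\section{Technical Proofs}\label{app:proofs}

Throughout, $b=\sqrt{\B}$.

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
All moments are under $P$. For any density $L$ with $\sigma(L)\le b$ and any $a$,
\[
\E[Lh]\le\E[L(h\vee a)]=\E(h\vee a)+\operatorname{Cov}(L,h\vee a)
\le\bar r(h\vee a,P).
\]
It remains to find $a\le1$ with $r(h,P)\ge\bar r(h\vee a,P)$. If $b=0$, take
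$a=0$. Otherwise let $a^*=\operatorname{ess\,sup}h$, and for $a<a^*$ let
$L_a=(h-a)_+/\E(h-a)_+$. Then $\sigma(L_a)$ is continuous in $a$ and tends to $0$
as $a\to-\infty$.

If $\sigma(L_a)=b$ for some $a$, both inequalities above are equalities for
$L=L_a$, because $L_a$ vanishes on $\{h<a\}$ and is an increasing affine function
of $h\vee a$. If not, then $\sigma(L_a)<b$ for all $a<a^*$, so
$r(h,P)\ge\E[L_ah]\ge a$ for all such $a$. Hence
$r(h,P)\ge a^*=\bar r(h\vee a^*,P)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sd}]
For $y\ge0$ put $w=y/(1+y)$, so that $w+w^2\le w/(1-w)=y$. Completing the square
gives
\begin{equation}\label{eq:point}
\Delta(p,q)\ge\frac{(p-q)^2}{p+q}\ge2w(p-q)-w^2(p+q)
\ge\Big(1-\frac1{(1+y)^2}\Big)p-2yq .
\end{equation}
Fix $\kappa>0$ and let $\phi(s)=\kappa s^2/(1+\kappa s)$. At $y=\kappa s$, the
right side of \eqref{eq:point} is $\phi'(s)\,p-2\kappa s\,q$.

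Let $m=\E_Qh$, and let $I$ be the integral in the lemma. Apply \eqref{eq:point}
with $s=|u-m|$ to the probabilities of $\{h>u\}$ when $u>m$, and to those of
$\{h\le u\}$ when $u<m$. Passing to complements does not change $\Delta$.
Integrating over $u\in[0,1]$ and using Fubini's theorem, we get
\[
I\;\ge\;\E_P\,\phi(|h-m|)-\kappa\,\E_Q(h-m)^2
\;\ge\;\frac{\kappa}{1+\kappa}\,\sigma_P(h)^2-\kappa\,\sigma_Q(h)^2 ,
\]
where the last step uses $|h-m|\le1$ and $\E_P(h-m)^2\ge\sigma_P(h)^2$. By
symmetry we may assume $\sigma_P(h)>\sigma_Q(h)$. For
$\kappa=\sigma_P(h)/\sigma_Q(h)-1$, the right side equals
$(\sigma_P(h)-\sigma_Q(h))^2$. If $\sigma_Q(h)=0$, let $\kappa\to\infty$ instead.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Hoeffding's lemma \cite{Hoeffding} states that $\E e^{sW}\le e^{s^2/2}$ for all
real $s$ if $W$ is centered and lies in an interval of length $2$. (Indeed, the
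second derivative of $\log\E e^{sW}$ is the variance of a law on that interval,
so it is at most $1$.) A sum $S$ of $n$ independent such variables therefore
satisfies
\begin{equation}\label{eq:hoeffding}
\E\,\Phi(S^2/n)=\E\cosh(\lambda S/\sqrt n)\le e^{\lambda^2/2}.
\end{equation}
Let $\xi=(\xi_1,\dots,\xi_N)$ be the Bernoulli variables. The first claim is
\eqref{eq:hoeffding} for the summands $2(\xi_i-p)$.

For the second, let $\xi'$ be an independent copy of $\xi$, and put
$S=\sum_i(\xi_i-\xi_i')$ and $T=\sum_i|\xi_i-\xi_i'|$. Then
$\E[S\mid\xi]=N(\hat p-p)$ and $\E[T\mid\xi]=N(\hat p+p-2\hat pp)$. By
Cauchy--Schwarz, again with $0/0=0$,
\[
N\Delta(\hat p,p)=\frac{\E[S\mid\xi]^2}{\E[T\mid\xi]}\le\E[S^2/T\mid\xi].
\]
Jensen's inequality gives $\E\,\Phi(N\Delta(\hat p,p))\le\E\,\Phi(S^2/T)$. Given
the set $\{i:\xi_i\ne\xi_i'\}$, the variable $S$ is a sum of $T$ independent fair
signs, so \eqref{eq:hoeffding} finishes the proof.
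\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling, take $M_\ell=1$. Let $p_u=P(h>u)$, $\hat p_u=\hat P(h>u)$, and
\[
G=\int_0^1|\hat p_u-p_u|\,du
+b\,\Big(\int_0^1\Delta(\hat p_u,p_u)\,du\Big)^{1/2}.
\]

\smallskip\noindent
\textbf{Step 1: Both errors are at most $G$.}
A mean is the integral of the tail probabilities, so Lemma~\ref{lem:sd} gives
$|\bar r(h,\hat P)-\bar r(h,P)|\le G$. Replacing $h$ by $h\vee a$ makes both
integrands zero for $u<a$ and leaves them unchanged for $u\ge a$. Hence
$|\bar r(h\vee a,\hat P)-\bar r(h\vee a,P)|\le G$ for all $a\le1$, and
Lemma~\ref{lem:clip} gives $|r(h,\hat P)-r(h,P)|\le G$.

\smallskip\noindent
\textbf{Step 2: The tail of $G$.}
Let $c=\frac12+b$ and $\theta=1/(2c)$, so that $1-\theta=b/c$. Jensen's
inequality, first for the square and then for $\Phi$, gives
\[
\Phi\Big(\frac{NG^2}{c^2}\Big)
\le\int_0^1\Big[\theta\,\Phi\big(4N(\hat p_u-p_u)^2\big)
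+(1-\theta)\,\Phi\big(N\Delta(\hat p_u,p_u)\big)\Big]\,du .
\]
By Lemma~\ref{lem:coin}, the right side has expectation at most
$e^{\lambda^2/2}$. Take $\lambda=\sqrt{2t}$. Markov's inequality yields
\[
\Pr\Big(G>c\sqrt{2t/N}\Big)\le\frac{e^{t}}{\cosh(2t)}\le2e^{-t},
\]
and $c\sqrt{2t/N}=\sqrt{t/(2N)}+b\sqrt{2t/N}$ is the claimed bound.
\end{proof}

\section{The Bound under Other Conventions}\label{app:readings}

The notation of \cite{YM} admits two further readings. The same bound holds for
each.

\paragraph{A constraint on the embeddings only.}
Let $h_0(x)=\E[\ell\mid X=x]$. Suppose the risk is the supremum of $\E_{Q_X}h_0$
over all $Q_X$ with $D_{\chi^2}(Q_Z\|P_Z)\le\B$, so that mass may move freely
within each fiber of $g$. We make the usual assumptions that the input space is
standard Borel and that $g$ and $h_0$ are Borel. Put
$h(z)=\sup\{h_0(x):g(x)=z\}$ on the range of $g$, and $h=0$ elsewhere. By the
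measurable selection theorem \cite[Propositions~7.47 and~7.50]{BS}, $h$ is
universally measurable, and for each $\varepsilon>0$ there is a universally
measurable map $\tau$ on the range of $g$ with $g(\tau(z))=z$ and
$h_0(\tau(z))\ge h(z)-\varepsilon$. We always have $\E_{Q_X}h_0\le\E_{Q_Z}h$, and
the image of $Q_Z$ under $\tau$ attains this within $\varepsilon$. The risk is
therefore $r(h,P_Z)$, its empirical version is $r(h,\hat P_Z)$, and
Theorem~\ref{thm:main} applies.

\paragraph{The closed form with the labels integrated out.}
Take $h=\ell(f\circ g(X),Y)$, and suppose the empirical closed form is evaluated
at $P_{Y|X}\times\hat P_X$. The tail probabilities of $h$ under this measure are
$\tilde p_u=\E[\hat p_u\mid X_1,\dots,X_N]$. Both estimates of
Lemma~\ref{lem:coin} hold with $\tilde p_u$ in place of $\hat p_u$. The first
follows from Jensen's inequality. For the second, condition on $X_1,\dots,X_N$
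in place of $\xi$ in the proof. The proof of Theorem~\ref{thm:main} then goes
through unchanged.

\end{document}
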